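\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\pty}{par}

\title[The limits of embedded spanning trees]{Rooted embedded spanning trees determine binary reticulation-visible networks but not stack-free networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An embedded spanning tree of a binary phylogenetic network is what remains when one incoming arc is discarded at every reticulation, with nothing pruned or suppressed. Francis and Moulton proved that these trees determine a tree-child network, and deduced an identifiability theorem for a recombination-mutation model. We show how far the combinatorial statement can be taken. If the trees are rooted, it extends to the class of reticulation-visible networks. It fails for stack-free networks, where exponentially many networks can have the same rooted spanning trees with the same multiplicities. The model nevertheless distinguishes these networks whenever the recombination probability is not $1/2$. Outside the stack-free class, we give two networks on five leaves that neither the spanning trees nor the model can separate. Finally, we prove that deciding whether two stack-free networks have the same embedded spanning trees is $\Pi_2^P$-complete. The negative results all come from an exact cancellation in a ring of four reticulations.
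\end{abstract}

\maketitle

\section{Introduction}

Phylogenetic networks describe evolutionary histories in which lineages merge as well as split. Each site of an alignment follows a tree inside the network, so a natural way to prove that a network is identifiable is to recover its trees from the data, and then the network from its trees.

Francis and Moulton \cite{FM} carried out this programme for a recombination-mutation model $RM(\mu,p)$, adapted from Thatte's model for pedigrees \cite{Thatte}. The trees they use are the \emph{embedded spanning trees}, which keep every vertex of the network. Writing $S(N)$ for the set of these trees, they prove that tree-child networks with $S(N)=S(N')$ are isomorphic \cite[Theorem 3.5]{FM}. Their approach needs no bound on the level of the network, in contrast to results for independent sites such as \cite{Brits,Gross}. They ask whether their results extend to other classes, whether $S(N)=S(N')$ in some sense forces equal distributions on alignments, and whether this condition, which they suspect is expensive to check, has a more tractable substitute \cite[Section 7]{FM}.

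Much is known about the limits of \emph{displayed} trees, from which unlabelled leaves and vertices of degree two have been removed. Different networks can display the same trees with the same branch lengths \cite{PS}, or the same trees and proper subnetworks \cite{Huber} (see also \cite{EIJ}), and comparing the displayed trees of two networks is $\Pi_2^P$-complete \cite{DLS}. These results do not settle the questions above, since a spanning tree records far more: it contains both ends of every missing arc. The reconstruction of undirected graphs from their spanning trees goes back to Sedl\'a\v cek \cite{Sed}, but we know of no earlier pair of binary networks with the same embedded spanning trees.

We locate the point of failure in the standard chain of classes of binary networks
\[
\text{tree-child}\ \subset\ \text{reticulation-visible}\ \subset\ \text{stack-free}\ \subset\ \text{tree-based}.
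\]
Our results are as follows.
\begin{enumerate}
\item Two reticulation-visible networks with the same set of \emph{rooted} embedded spanning trees are isomorphic (Theorem~\ref{t:visible}). Unrooted trees suffice when the networks have a common outgroup.
\item There are $2^k$ stack-free networks with $O(k)$ vertices that have the same rooted embedded spanning trees, counted with multiplicity. Any two of them are distinguished under $RM(\mu,p)$ if and only if $p\ne1/2$ (Theorem~\ref{t:family}). So equal spanning trees do not in general force equal distributions.
\item There are two non-isomorphic networks on five leaves, not stack-free, that have both the same multiset of rooted embedded spanning trees and the same distribution for all $\mu$, $p$ and alignment lengths (Theorem~\ref{t:five}).
\item Deciding whether $S(N)=S(N')$ is $\Pi_2^P$-complete, even for stack-free networks. With multiplicities, the problem is coNP-hard (Theorem~\ref{t:hard}).
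\end{enumerate}
The proof of (1) uses the decomposition into tree components of Gunawan, DasGupta and Zhang \cite{GDZ}. Our constructions use parity gadgets in the style of Cai, F\"urer and Immerman \cite{CFI}, as do those in \cite{EIJ,Huber}. Such gadgets hide a twist from any substructure that omits part of the graph. The new ingredient is a ring of four reticulations that hides a twist even though no vertex is omitted.

The paper is arranged as follows. Section~\ref{s:prelims} contains definitions, and Section~\ref{s:visible} treats reticulation-visible networks. Section~\ref{s:rings} introduces the ring and gives the example on five leaves. In Section~\ref{s:frames} we build stack-free networks in which many rings are coupled by prescribed linear conditions, and in Section~\ref{s:model} we show what linked sites reveal about them. Section~\ref{s:main} deduces (2) and (4), and Section~\ref{s:disc} lists some open problems.

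\section{Preliminaries}\label{s:prelims}

\subsection{Phylogenetic networks}

A \emph{network} on a finite set $X$ is a directed acyclic graph without parallel arcs that has a single \emph{root}, of in-degree $0$ and out-degree $2$, and in which every other vertex is a \emph{leaf}, a \emph{tree vertex} or a \emph{reticulation}. These have (in-degree, out-degree) equal to $(1,0)$, $(1,2)$ and $(2,1)$ respectively, and $X$ is the set of leaves. Thus all our networks are binary. A vertex counts as its own ancestor and descendant. All isomorphisms fix the labelled leaves. An \emph{outgroup} is a leaf that is a child of the root.

A vertex is \emph{visible} if, for some leaf $x$, it lies on every directed path from the root to $x$. A network is \emph{tree-child} if and only if all its vertices are visible \cite{CRV}. It is \emph{reticulation-visible} if all its reticulations are visible, and \emph{stack-free} if no arc joins two reticulations. Reticulation-visible networks are stack-free, and stack-free networks are tree-based \cite{FS}.

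\subsection{Embedded spanning trees}

A \emph{switching} $R$ of $N$ chooses one incoming arc at each reticulation. Deleting the arcs not chosen leaves a rooted spanning tree $T_R$, which may have unlabelled leaves. Up to isomorphism, let $\M(N)$ be the multiset of these rooted trees, $\vec S(N)$ the underlying set, and $S(N)$ the set obtained by ignoring directions. Then
\[
\M(N)=\M(N')\ \Longrightarrow\ \vec S(N)=\vec S(N')\ \Longrightarrow\ S(N)=S(N').
\]
The second implication reverses if $N$ and $N'$ have a common outgroup, whose neighbour marks the root.

For $Y\subseteq X$, let $T|Y$ be the smallest subtree of $T$ containing $Y$. We regard it as unrooted, and do not suppress its vertices of degree two. As all its leaves are labelled, there is at most one isomorphism between two such trees.

\subsection{The recombination-mutation model}

Throughout, $\Sigma$ is a finite alphabet with $|\Sigma|\ge2$, and $0<\mu<1/|\Sigma|$ and $0<p<1$. Under $RM(\mu,p)$, the first site receives a uniformly random switching. From each site to the next, every reticulation changes its choice independently with probability $p$. Given the switchings, the sites evolve independently. At a site with switching $R$, the root receives a uniform state, and along each arc of $T_R$ the state changes to each other state with probability $\mu$. We observe the resulting \emph{character} $\chi\colon X\to\Sigma$. Two networks are \emph{distinguished} if their distributions on alignments of some length differ.

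In \cite{FM} this model is set up for networks whose spanning trees have no unlabelled leaves, a condition that forces the network to be tree-child. We use the same definition for all networks.

Let $\mathbf p_R$ be the distribution of a character on $T_R$. By stationarity and reversibility it depends only on $T_R|X$. It also determines $T_R|X$. Indeed, leaves at distance $d$ agree with probability $|\Sigma|^{-1}+(1-|\Sigma|^{-1})(1-|\Sigma|\mu)^d$, and a tree is determined by the distances between its leaves \cite[Chapter 7]{SS}.

\section{Reticulation-visible networks and embedded spanning trees}\label{s:visible}

All trees in this section are rooted. Let $v$ be a reticulation or the root. Its \emph{component} $C(v)$ consists of $v$ and all tree vertices reachable from $v$ through tree vertices only. The component is a subtree of every $T_R$. An \emph{exit} of $v$ is a leaf or reticulation with a parent in $C(v)$, and the exit is \emph{private} if all its parents lie in $C(v)$. We start with a familiar property of visibility (compare \cite{GDZ}).

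\begin{lem}\label{l:private}
Every visible reticulation $v$ has a private exit.
\end{lem}
\begin{proof}
Suppose that $v$ lies on every path from the root to the leaf $x$. Among the exits of $v$ that are ancestors of $x$, choose a highest one, $z$. Let $q$ be a parent of $z$. A path from the root through $q$ and $z$ to $x$ meets $v$ before $z$. If $q\notin C(v)$, its segment from $v$ to $q$ contains an exit above $z$, a contradiction.
\end{proof}

The next lemma will recover a single component. Let $Q$ be a rooted tree in which each non-leaf vertex has two children, and whose leaves are labelled so that no label is used more than twice. A \emph{selection} of $Q$ is obtained by keeping each label on exactly one of its leaves and leaving the other leaves blank.

\begin{lem}\label{l:selections}
Up to isomorphism, $Q$ is determined by its set of selections.
\end{lem}
\begin{proof}
We use induction, the case of a single leaf being clear. Call the two subtrees below the root of a tree its \emph{branches}. Let $Q$ have label set $Z$, and branches $Q_1,Q_2$ with label sets $Z_1,Z_2$. The selections determine $Z$, and whether some $Z_i$ equals $Z$.

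If neither does, then $Z_1$ and $Z_2$ are incomparable, and they are the maximal label sets of branches of selections. The branches with label set $Z_i$ are exactly the selections of $Q_i$, so induction applies.

Suppose instead that $Z_1=Z$. Then $Q_2$ repeats no label, so $Q_2$ has at most $|Z|$ leaves and $Q_1$ has at least $|Z|$. If their sizes differ, the selections of $Q_i$ are the branches of the appropriate size that carry the most labels, and induction applies. If their sizes agree, each $Q_i$ uses every label exactly once, and $\{Q_1,Q_2\}$ is the set of branches of selections that carry all labels.
\end{proof}

The main difficulty is that, in a spanning tree, a reticulation looks like a tree vertex that has lost a child. By a \emph{match} between $N$ and $N'$ we mean an isomorphism from some $T_R$ of $N$ to some $T_{R'}$ of $N'$.

\begin{lem}\label{l:match}
Let $N$ and $N'$ be reticulation-visible networks with $\vec S(N)=\vec S(N')$. Then there is a bijection between their reticulations with which every match agrees.
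\end{lem}
\begin{proof}
We grow a set $Z$ of leaves and reticulations of $N$, identified with such a set in $N'$, so that every match fixes $Z$ pointwise and, in both networks, every reticulation descending from $Z$ belongs to $Z$. Initially $Z=X$. Suppose that one of the networks still has a reticulation outside $Z$.

Call a vertex \emph{settled} if it lies in $Z$ or in the component of a reticulation in $Z$. The settled vertices are exactly the descendants of $Z$, both in the network and in each of its spanning trees. The \emph{weight} of a vertex in a spanning tree is the number of its unsettled descendants in that tree. Matches preserve weights.

Call a reticulation \emph{ready} if it is outside $Z$ but all its exits are in $Z$. A lowest reticulation outside $Z$ is ready. Among the ready reticulations of both networks choose one, $v$, with $k=|C(v)|$ least. We may assume that $v$ is in $N$. Let $z$ be a private exit of $v$. In each spanning tree of $N$, the vertex $v$ is an ancestor of $z$ of weight $k$, and weights increase strictly from $z$ to the root. Using matches, we see that in every spanning tree of either network,
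\begin{equation}\label{e:star}
\parbox{0.82\textwidth}{the parent of $z$ is unsettled, $z$ has a unique ancestor of weight $k$, and this ancestor has only one child.}
\end{equation}

We claim that each parent $q$ of $z$ in $N'$ lies in $C(v')$ for some ready reticulation $v'$ with $|C(v')|=k$. Run a depth-first search of $N'$ that begins along a path from the root through $q$ to $z$. In the resulting spanning tree, each vertex of this path has the same descendants as in $N'$. Let $u$ be the ancestor of $z$ of weight $k$, and let $U$ be the set of unsettled descendants of $u$ in $N'$. Then $|U|=k$ and $q\in U$.

If $U$ contained no reticulation, then $u$ would have two children in $N'$, and weight $k$ in every spanning tree. Reattaching both children to $u$ would keep $z$ below $u$ and contradict \eqref{e:star}. So $U$ contains a reticulation. A lowest one, $v'$, is ready, and $C(v')\subseteq U$. By the minimality of $k$ we have $C(v')=U$, which proves the claim.

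Consequently every match sends $v$ to the reticulation $v'$ whose component contains the parent of $z$ in the image tree, and it sends $C(v)$ onto $C(v')$. Suppose that the two parents of $z$ give distinct reticulations $v',v''$, and let $z',z''\in Z$ be private exits of these. A match onto a tree in which $z$ hangs from $C(v')$ shows that $z'$ is an exit of $v$. Likewise $z''$ is an exit of $v$. Hence $N$ has a spanning tree in which $z'$ and $z''$ both hang from $C(v)$. In a matching tree of $N'$ they both hang from $C(v')$ or both from $C(v'')$, which is impossible.

Thus all matches send $v$ to the same ready reticulation $v'$. We identify $v$ with $v'$, add it to $Z$, and continue.
\end{proof}

\begin{thm}\label{t:visible}
Reticulation-visible networks $N$ and $N'$ on $X$ are isomorphic if and only if $\vec S(N)=\vec S(N')$.
\end{thm}
\begin{proof}
Suppose that $\vec S(N)=\vec S(N')$, and identify the two roots, and the reticulations as in Lemma~\ref{l:match}. For each such vertex $v$, every match sends the component of $v$ in $N$ onto its component in $N'$.

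Form a tree $Q_v$ from $C(v)$ by adding a leaf labelled $z$ for each arc from $C(v)$ to an exit $z$, and then deleting $v$ if it is a reticulation. From any $T_R$ we can read off a copy of $Q_v$ with some labels erased, by restoring missing children as blank leaves. The copies with the most labels are exactly the selections of $Q_v$. By Lemma~\ref{l:selections}, $Q_v$ is the same for $N$ and $N'$. These isomorphisms, one for each $v$, combine to give an isomorphism of networks. The converse is clear.
\end{proof}

\section{Rings of four reticulations}\label{s:rings}

\subsection{Frames and rings}

Let $\Omega=\Z_4\times\Z_2$, and call the four sets $\{i\}\times\Z_2$ its \emph{pairs}. Let $G$ be the group of order $64$ consisting of the permutations
\[
g\colon(i,b)\longmapsto(i+k,\ b+f_i),\qquad k\in\Z_4,\quad f_0,f_1,f_2,f_3\in\Z_2.
\]
It has surjective homomorphisms $\rot(g)=k\in\Z_4$ and $\pty(g)=\sum_if_i\in\Z_2$. The element $\omega\colon(i,b)\mapsto(i+1,b+1)$ has $\rot(\omega)=1$ and $\pty(\omega)=0$.

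A \emph{frame} $H$ is a directed graph that satisfies the definition of a network on a set $Y$, except that it has $8m$ vertices of in-degree and out-degree one. These are its \emph{ports}, and they are arranged in $m$ copies of $\Omega$, so that $G^m$ acts on them.

We turn $H$ into a network $N(H)$ by adding $m$ \emph{rings}. The $j$th ring consists of four reticulations $h_{j,i}$, $i\in\Z_4$. The parents of $h_{j,i}$ are the ports $(i,0)$ and $(i+1,1)$ of the $j$th copy, and its child is a new leaf $x_{j,i}$. Let $X$ be the resulting leaf set. Let $\tau\in G^m$ exchange the ports $(0,0)$ and $(0,1)$ of the first copy and fix all others. The \emph{twisted} network $N'(H)$ is defined in the same way, with each parent of each $h_{j,i}$ replaced by its image under $\tau$.

A \emph{placement} $F$ assigns to each $h_{j,i}$ a distinct port of the $j$th copy. It is \emph{admissible} if it assigns to each $h_{j,i}$ one of its parents in $N(H)$. For a switching $R$ of $H$, let $T(R,F)$ be obtained from $T_R$ by hanging each path $h_{j,i},x_{j,i}$ from its assigned port. Let $\TT(F)$ be the multiset of rooted trees $T(R,F)$ as $R$ varies. Then
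\begin{equation}\label{e:union}
\M(N(H))=\biguplus_{F\text{ admissible}}\TT(F),\qquad
\M(N'(H))=\biguplus_{F\text{ admissible}}\TT(\tau F).
\end{equation}

Let $F^0$ place every $h_{j,i}$ at $(i,0)$. For $\eps\in\{0,1\}^m$, put $\omega^\eps=(\omega^{\eps_1},\dots,\omega^{\eps_m})$ and $F^\eps=\omega^\eps F^0$. These placements are admissible and meet every pair. \emph{No other admissible placement meets every pair.} Indeed, if some ring uses both kinds of parent, then for some $i$ it has $h_{j,i-1}$ at $(i-1,0)$ and $h_{j,i}$ at $(i+1,1)$, and its $i$th pair is empty. Note also that an element $g\in G^m$ is determined by $gF^0$.

\subsection{Cancellation}

Fix a subgroup $\Lambda$ of $\Z_4^m\times\Z_2$. For $g\in G^m$, let $[g]$ be the class modulo $\Lambda$ of
\[
\Big(\rot(g_1),\dots,\rot(g_m),\ \sum_j\pty(g_j)\Big),
\]
and let $\Gamma_\Lambda$ be the kernel of the homomorphism $g\mapsto[g]$. Put $t=[\tau]$ and $[\eps]=[\omega^\eps]$. These are the classes of $(0,1)$ and $(\eps,0)$, and $2t=0$. Let $W$ be the multiset of the $2^m$ classes $[\eps]$.

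The frame $H$ is \emph{$\Lambda$-symmetric} if every element of $\Gamma_\Lambda$ extends to an automorphism of $H$ (fixing $Y$).

\begin{lem}\label{l:cancel}
Let $H$ be $\Lambda$-symmetric. If $W+t=W$ as multisets, then $\M(N(H))=\M(N'(H))$. If $W+t=W$ as sets, then $\vec S(N(H))=\vec S(N'(H))$.
\end{lem}
\begin{proof}
Automorphisms permute the switchings of $H$, so $\TT(\gamma F)=\TT(F)$ for all $\gamma\in\Gamma_\Lambda$.

Suppose that $F$ misses a pair, and let $e\in G^m$ be the transposition of that pair. Then $eF=F$ and $[\tau e]=2t=0$, so $\TT(\tau F)=\TT(\tau eF)=\TT(F)$. Such placements therefore contribute equally to the two unions in \eqref{e:union}.

For the remaining placements, the identity $\tau F^\eps=\tau\omega^\eps(\omega^\delta)^{-1}F^\delta$ gives
\begin{equation}\label{e:shift}
\TT(\tau F^\eps)=\TT(F^\delta)\qquad\text{whenever }[\eps]+t=[\delta].
\end{equation}
Under the first hypothesis, there is a bijection $\eps\mapsto\delta$ satisfying this condition. Under the second, every $\eps$ has such a $\delta$ and every $\delta$ has such an $\eps$.
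\end{proof}

The basic case is $m=1$ and
\[
\Lambda_0=\{(k,z)\in\Z_4\times\Z_2: k\equiv z \pmod 2\}.
\]
Here the quotient is $\Z_2$, with $t=1$ and $W=\{0,1\}$, so $W+t=W$ as multisets.

\subsection{An example on five leaves}

\begin{thm}\label{t:five}
There are non-isomorphic networks $N$ and $N'$, with five leaves and $33$ reticulations each, such that $\M(N)=\M(N')$ and $N,N'$ are not distinguished under $RM(\mu,p)$ for any $\mu$ and $p$.
\end{thm}
\begin{proof}
A \emph{wire} is an ordered pair of vertices, each with one outgoing arc yet to be specified. The \emph{sum} of wires $A=(a^0,a^1)$ and $B=(b^0,b^1)$ is built as follows. Give each $a^i$ a new child $\bar a^i$ and each $b^j$ a new child $\bar b^j$. Add four reticulations $n^{ij}$, with parents $\bar a^i$ and $\bar b^j$. Add two reticulations $c^0,c^1$, where the parents of $c^l$ are the two $n^{ij}$ with $i+j=l$ in $\Z_2$. Then $A+B$ is the wire $(c^0,c^1)$.

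Say that a map between wires \emph{reverses} if it changes the superscripts. A bijection taking the two input wires of a sum to the two input wires of a sum, in either order, extends uniquely to an isomorphism of the sums. The extension reverses the output if and only if exactly one input is reversed.

We now describe a frame $H$ with one copy of $\Omega$ and one leaf $y$. Its upper part is a tree with root $\rho$, in which the children of each vertex are as follows, for $b\in\{0,1\}$ and $i\in\Z_4$:
\begin{gather*}
\rho\to u,w;\qquad u\to u^0,u^1;\qquad w\to w^0,w^1;\\
u^b\to s^b;\qquad s^b\to v_b,v_{b+2};\qquad v_i\to(i,0),(i,1).
\end{gather*}
From the wires $P_i=((i,0),(i,1))$ and $U=(u^0,u^1)$, form
\[
(d^0,d^1)=\big((P_0+P_2)+(P_1+P_3)\big)+U.
\]
Finally add five reticulations: $q^b$ with parents $d^b,w^b$, for $b=0,1$; $q$ with parents $q^0,q^1$; $f^0$ with parents $q,w^0$; and $f^1$ with parents $f^0,w^1$. The child of $f^1$ is $y$. The networks $N=N(H)$ and $N'=N'(H)$ have $4\cdot6+5+4=33$ reticulations.

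Each $g\in G$ extends to the tree below $u$, reversing $U$ exactly when $\rot(g)$ is odd. It then extends to the four sums, and exchanges $d^0$ and $d^1$ exactly when $\rot(g)+\pty(g)$ is odd. So $H$ is $\Lambda_0$-symmetric, and $\M(N)=\M(N')$ by Lemma~\ref{l:cancel}.

An isomorphism $N\to N'$ would fix each $h_{1,i}$. It would therefore fix $v_i$, the only common grandparent of $h_{1,i-1}$ and $h_{1,i}$, and agree with $\tau$ on the ports. By uniqueness of the extensions it would exchange $d^0,d^1$, hence $q^0,q^1$, hence $w^0,w^1$. But $w^1$ must be fixed, being the only grandparent of $y$ that is a tree vertex. So $N$ and $N'$ are not isomorphic.

On the other hand, the extension of $\tau$, together with the exchanges of $q^0,q^1$ and of $w^0,w^1$, maps $N'$ onto the network $N^*$ obtained from $N$ by replacing the arcs $(w^0,f^0),(w^1,f^1)$ with $(w^1,f^0),(w^0,f^1)$. Identify the switchings of $N$ and $N^*$ by matching each replaced arc to the new arc with the same head. The only leaf below $w$ is $y$. So, for each switching $R$, the trees $T_R|X$ of $N$ and $N^*$ differ at most in whether one vertex of degree two is called $w^0$ or $w^1$. The two networks thus have the same Markov chain of switchings and the same distributions $\mathbf p_R$, and are not distinguished.
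\end{proof}

\section{Stack-free frames}\label{s:frames}

To obtain a converse to Lemma~\ref{l:cancel}, we need frames in which some spanning tree has no unexpected embeddings. A $\Lambda$-symmetric frame $H$ is \emph{$\Lambda$-exact} if it has a switching $R_0$ with the following properties: $T_{R_0}|Y$ contains all the ports, and for every switching $R$, any isomorphism $T_{R_0}|Y\to T_R|Y$ agrees on the ports with an element of $\Gamma_\Lambda$. This element, when it exists, is determined by $R$, and we denote it by $\gamma_R$.

In $T(R,F)$, the port assigned to $h_{j,i}$ is the unique vertex at distance two from $x_{j,i}$. Hence, in a $\Lambda$-exact frame,
\begin{equation}\label{e:exact}
T(R_0,F)|X\cong T(R,F')|X\quad\Longrightarrow\quad F'=\gamma_RF.
\end{equation}

\begin{lem}\label{l:iff}
Let $H$ be $\Lambda$-exact, and put $N=N(H)$ and $N'=N'(H)$. Then $S(N)=S(N')$ if and only if $W+t=W$ as sets, and $\M(N)=\M(N')$ if and only if $W+t=W$ as multisets.
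\end{lem}
\begin{proof}
Sufficiency is Lemma~\ref{l:cancel}. For necessity, fix $\delta$, put $T=T(R_0,F^\delta)$, and let $c\ge1$ be the multiplicity of $T$ in $\TT(F^\delta)$.

Suppose that $T$ occurs, even as an unrooted tree, in $\TT(\tau F)$ with $F$ admissible. By \eqref{e:exact}, $\tau F=\gamma F^\delta$ for some $\gamma\in\Gamma_\Lambda$. Then $F$ meets every pair, so $F=F^\eps$ for some $\eps$. It follows that $\tau\omega^\eps=\gamma\omega^\delta$, and so $[\eps]+t=[\delta]$. Thus $S(N)=S(N')$ gives $W\subseteq W+t$ as sets, and hence equality.

By the same argument and \eqref{e:shift}, the multiplicity of $T$ in $\M(N')$ is $c\cdot|\{\eps:[\eps]+t=[\delta]\}|$. Replacing $\tau$ by the identity shows that its multiplicity in $\M(N)$ is $c\cdot|\{\eps:[\eps]=[\delta]\}|$. This proves the second statement.
\end{proof}

We construct exact frames in two steps. The first expresses $\Gamma_\Lambda$ through maps between small sets. A \emph{diagram} consists of disjoint sets $\Omega_a$ with $2\le|\Omega_a|\le64$, a transitive $2$-group $K_a$ of permutations of each $\Omega_a$, and some surjections $\pi\colon\Omega_a\to\Omega_b$, with $a\neq b$, whose fibres are permuted by $K_a$. We require each set to be the domain or range of one of these maps. A \emph{symmetry} of the diagram is a tuple $(g_a)$ of arbitrary permutations of the sets such that $\pi g_a=g_b\pi$ for all its maps.

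\begin{lem}\label{l:diagram}
From generators of $\Lambda$ one can construct, in polynomial time, a diagram in which $\Omega_1,\dots,\Omega_m$ are copies of $\Omega$, every symmetry has $g_a\in K_a$ for all $a$, and the tuples $(g_1,\dots,g_m)$ that extend to symmetries are exactly the elements of $\Gamma_\Lambda$.
\end{lem}
\begin{proof}
A tuple $\gamma\in G^m$ is in $\Gamma_\Lambda$ if and only if $(\rot\gamma_1,\dots,\rot\gamma_m,\sum_j\pty\gamma_j)$ is a $\Z_4$-linear combination of the generators. Introduce variables for the $\gamma_j$, their images under $\rot$ and $\pty$, the coefficients, their reductions modulo $2$, and all partial sums. Membership then becomes the solvability of polynomially many conditions of two kinds. The first is $\pi(\alpha)=\beta$, for distinct variables and a surjective homomorphism $\pi$. The second is $\alpha+\beta=\beta'$ in $\Z_2$ or $\Z_4$, where variables may repeat (so $\alpha+\alpha=\alpha$ expresses $\alpha=0$). Replace each condition of the second kind by three of the first, using a new variable in $\Z_2^2$ or $\Z_4^2$, its two projections and their sum.

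For a variable ranging over a group $K$, take two copies of $K$, with $K$ acting by left translation, and include all the maps $x\mapsto xk$, $k\in K$, from the first copy to the second. Permutations $g,g'$ of the two copies commute with these maps if and only if $g'(xk)=g(x)k$ for all $x,k$. This says that both are left translation by the same element, which we take as the value of the variable. For a condition $\pi(\alpha)=\beta$, include $\pi$ as a map between the first copies. The translations commute with it exactly when the condition holds.

Finally, let $G$ act on $\Omega_j$ for $j\le m$, and include the map $g\mapsto g(0,0)$ from the first copy for $\gamma_j$ to $\Omega_j$. Commuting with this map is equivalent to $g_j=\gamma_j$.
\end{proof}

A \emph{hierarchy} on a set of size $2^s$ is a complete binary tree of depth $s$ having that set as its leaves. If a transitive $2$-group $K$ preserves a partition of the set, then it preserves a hierarchy in which each part is the leaf set of a subtree. To see this, refine the chain consisting of a point stabilizer, the stabilizer of its part, and $K$ into steps of index two.

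Given vertices $r_\eta$ indexed by the leaves of a hierarchy, we define the \emph{butterfly} below them recursively. If there is only one vertex, give it a new labelled leaf as its child. Otherwise give each $r_\eta$ a child $\bar r_\eta$. For every two sibling leaves $B=\{\eta,\eta'\}$, add reticulations $r_B^0$ and $r_B^1$, each with parents $\bar r_\eta$ and $\bar r_{\eta'}$. Then put one butterfly below the $r_B^0$ and another below the $r_B^1$, using the hierarchy with its last level removed. Two properties follow by induction. Every automorphism of the hierarchy extends to the butterfly, fixing its leaves. Also, the butterfly has a switching in which each $r_\eta$ lies above exactly one labelled leaf.

\begin{thm}\label{t:frame}
From generators of $\Lambda$ one can construct, in polynomial time, a $\Lambda$-exact frame $H$ such that $N(H)$ and $N'(H)$ are stack-free and have a common outgroup.
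\end{thm}
\begin{proof}
Take the diagram of Lemma~\ref{l:diagram}. A \emph{link} is a pair $(\pi,\xi)$, where $\pi\colon\Omega_a\to\Omega_b$ is one of its maps and $\xi\in\Omega_a$. Build $H$ as follows.
\begin{enumerate}
\item Take a $K_a$-invariant hierarchy on each $\Omega_a$, and give its root a parent whose other child is a new leaf $\ell_a$. Join these parents by any binary tree. Above that tree add the root, with an outgroup as its other child.
\item For each link $(\pi,\xi)$, take a new copy of a $K_a$-invariant hierarchy on $\Omega_a$ in which each fibre of $\pi$ is the leaf set of a subtree. Keep only these subtrees, and write $r_\eta$ for the copy of $\eta$. Hang the subtree for $\pi^{-1}(\zeta)$ from the vertex $\zeta\in\Omega_b$ of step (1). Add an arc from each $\eta\in\Omega_a$ of step (1) to $r_\eta$, making $r_\eta$ a reticulation. Put a butterfly below the $r_\eta$, using the same hierarchy.
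\item Each $\eta\in\Omega_a$ now has one child for each link whose map begins or ends at $\Omega_a$, so it has at least two. Resolve these arcs into a binary caterpillar rooted at $\eta$, ordering the links in the same way for all $\eta\in\Omega_a$. If $a\le m$, root the caterpillar instead at a new only child of $\eta$, so that $\eta$ is a port.
\end{enumerate}
The result is a frame of polynomial size. No reticulation of $H$, $N(H)$ or $N'(H)$ has a reticulation as a parent.

Let $(g_a)$ be a symmetry of the diagram. Since $g_a\in K_a$, it acts on the hierarchies, caterpillars and butterflies. The relations $\pi g_a=g_b\pi$ ensure that it also preserves the arcs by which the subtrees in step (2) are hung. Hence $H$ is $\Lambda$-symmetric.

Define $R_0$ as follows. In the link $(\pi,\xi)$, each $r_\eta$ with $\eta\ne\xi$ chooses the arc coming from $\Omega_a$, and $r_\xi$ chooses the arc coming from $\Omega_b$. The butterfly is switched so that every $r_\eta$ lies above a labelled leaf. As $\xi$ varies, every element of $\Omega_a\cup\Omega_b$ acquires a labelled descendant. So $T_{R_0}|Y$ contains all the sets $\Omega_a$.

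Let $\sigma\colon T_{R_0}|Y\to T_R|Y$ be an isomorphism. It fixes the outgroup and the root, and so preserves directions. It also fixes the parent of each $\ell_a$, and therefore induces a permutation $g_a$ of $\Omega_a$.

Consider a link $(\pi,\xi)$. For each $\eta\ne\xi$, a leaf of its butterfly lies below $\eta$ in $T_{R_0}$, and hence below $g_a\eta$ in $T_R$. This forces $r_{g_a\eta}$ to choose, in $R$, the arc coming from $\Omega_a$. Thus $r_{g_a\xi}$ is the only vertex through which the butterfly can hang from $\Omega_b$ in $T_R$. But a leaf of the butterfly lies below $\pi(\xi)$ in $T_{R_0}$, and hence below $g_b\pi(\xi)$ in $T_R$. Therefore $\pi(g_a\xi)=g_b\pi(\xi)$. As this holds for all links, $(g_a)$ is a symmetry, and $(g_1,\dots,g_m)\in\Gamma_\Lambda$.
\end{proof}

\section{Evolution along the twisted networks}\label{s:model}

The cancellation in Lemma~\ref{l:cancel} uses different automorphisms for different placements, so it need not send nearby switchings to nearby switchings. We now show that linked sites detect this. The \emph{distance} between two switchings is the number of reticulations at which they differ. As in \cite{Kirk,Thatte}, we view the model as a hidden Markov chain on a hypercube.

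\begin{lem}\label{l:linkage}
Let $N$ and $N'$ be networks on $X$ with $r$ reticulations each, and suppose that they are not distinguished under $RM(\mu,p)$ for some $\mu$ and some $p\ne1/2$. Then, for all trees $T,T'$ and all $d$, the two networks have the same number of ordered pairs of switchings $(R,R')$ at distance $d$ with $T_R|X\cong T$ and $T_{R'}|X\cong T'$.
\end{lem}
\begin{proof}
Identify the switchings of each network with $\{0,1\}^r$. Let $P$ be the transition matrix of the chain, and let $A_d$ be the $0$--$1$ matrix that records distance $d$. For a character $\chi$, let $D_\chi$ be the diagonal matrix with entries $\mathbf p_R(\chi)$. Consider
\begin{equation}\label{e:word}
2^{-r}\,\mathbf 1^{\top}D_{\chi_1}B_1D_{\chi_2}\cdots B_{L-1}D_{\chi_L}\mathbf 1.
\end{equation}
When every $B_i$ is $P$, this is the probability of an alignment, so it is the same for both networks. By summing over intermediate sites, the same is true when each $B_i$ is a positive power of $P$. By linearity, it is true when each $B_i$ is a polynomial in $P$ without constant term.

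For $J\subseteq\{1,\dots,r\}$, the vector $R\mapsto(-1)^{\sum_{i\in J}R_i}$ is an eigenvector of $P$ with eigenvalue $(1-2p)^{|J|}$. It is also an eigenvector of $A_d$, with eigenvalue depending only on $|J|$. These vectors form a basis, and the numbers $(1-2p)^k$, $0\le k\le r$, are distinct and non-zero. So both $I$ and $A_d$ are polynomials in $P$ without constant term.

Take one $B_i$ in \eqref{e:word} to be $A_d$ and the others to be $I$. It follows that
\[
\sum_{R,R'\text{ at distance }d}\phi(\mathbf p_R)\,\phi'(\mathbf p_{R'})
\]
is the same for both networks whenever $\phi,\phi'$ are non-constant monomials. As the entries of $\mathbf p_R$ sum to one, this extends to all polynomials. Only finitely many vectors $\mathbf p_R$ occur in the two networks, and they correspond bijectively to the trees $T_R|X$. We may therefore choose $\phi$ and $\phi'$ to be the indicators of $T$ and $T'$.
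\end{proof}

\begin{thm}\label{t:distinguished}
Let $H$ be $\Lambda$-exact, with $t\ne0$. Then $N(H)$ and $N'(H)$ are distinguished under $RM(\mu,p)$ for all $\mu$ and all $p\ne1/2$.
\end{thm}
\begin{proof}
Let $F^*$ be the admissible placement obtained from $F^0$ by moving $h_{j,0}$ to $(1,1)$ in every ring. The switchings $(R_0,F^0)$ and $(R_0,F^*)$ of $N(H)$ are at distance $m$. Suppose that the networks are not distinguished. By Lemma~\ref{l:linkage} and \eqref{e:exact}, $N'(H)$ has two switchings at distance $m$ of the form $(R,\gamma_RF^0)$ and $(R',\gamma_{R'}F^*)$.

In each ring, $\gamma_RF^0$ meets four pairs and $\gamma_{R'}F^*$ meets three. So the two switchings differ in each of the $m$ rings, which leaves no room for a difference in $H$. Thus $R=R'$.

Put $g=\tau\gamma_R$. Both $gF^0$ and $gF^*$ are admissible. The first fact gives $g=\omega^\eps$ for some $\eps$. If $\eps_j=1$, then $gF^*$ places $h_{j,0}$ at $\omega(1,1)=(2,0)$, which is not admissible. Hence $g$ is the identity, and $\tau=\gamma_R\in\Gamma_\Lambda$. This contradicts $t\ne0$.
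\end{proof}

\section{Main results}\label{s:main}

We can now show that Theorem~\ref{t:visible} does not extend to stack-free networks, even if multiplicities are known.

\begin{thm}\label{t:family}
For every $k\ge1$ there are $2^k$ pairwise non-isomorphic stack-free networks, with $O(k)$ vertices, a common leaf set and a common outgroup, that all have the same multiset $\M$. For every $\mu$, any two of them are distinguished under $RM(\mu,p)$ if and only if $p\ne1/2$.
\end{thm}
\begin{proof}
Let $H$ be the frame that Theorem~\ref{t:frame} gives for $\Lambda_0$. Then $\M(N(H))=\M(N'(H))$ by Lemma~\ref{l:cancel}. Take a rooted binary tree with an outgroup and $k$ further leaves. Replace each of these $k$ leaves by a copy of $N(H)$ or $N'(H)$, using a separate set of labels at each position. The $2^k$ resulting networks have the same multiset $\M$.

If $p=1/2$, the sites have independent uniform switchings, so $\M$ determines the distribution of an alignment. If $p\ne1/2$, restrict the alignment to the leaves at a position where two of the networks differ. The restricted distributions are those of $N(H)$ and $N'(H)$, and Theorem~\ref{t:distinguished} applies. In particular, no two of the networks are isomorphic.
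\end{proof}

For the complexity result we use group colouring. A graph $(V,E)$, with its edges oriented arbitrarily, is \emph{$\Z_4$-colourable} if for every $\varphi\colon E\to\Z_4$ there is a map $c\colon V\to\Z_4$ such that $c(v)-c(u)\ne\varphi(e)$ for all edges $e=(u,v)$. Deciding $\Z_4$-colourability is $\Pi_2^P$-complete. This is a case of the theorem of Kr\'al' and Nejedl\'y \cite{KN} that the corresponding problem is $\Pi_2^P$-complete for every fixed finite abelian group of order at least three (see also \cite{Kral}).

\begin{thm}\label{t:hard}
Let the input be two networks $N$ and $N'$ on the same leaf set.
\begin{enumerate}
\item[(i)] Deciding whether $S(N)=S(N')$ is $\Pi_2^P$-complete, as is deciding whether $\vec S(N)=\vec S(N')$.
\item[(ii)] Deciding whether $\M(N)=\M(N')$ is coNP-hard.
\end{enumerate}
Both statements hold even for stack-free networks with a common outgroup.
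\end{thm}
\begin{proof}
(i) Equality says that for every switching of either network there is a switching of the other with an isomorphic tree. Tree isomorphism is decidable in polynomial time, so both problems lie in $\Pi_2^P$. They coincide for networks with a common outgroup.

Given a graph $(V,E)$, use three rings $(e,1),(e,2),(e,3)$ for each edge $e$. Let $\Lambda$ consist of those $(\lambda,z)\in\Z_4^{3|E|}\times\Z_2$ for which there is a map $c\colon V\to\Z_4$ such that, for every edge $e=(u,v)$,
\[
\lambda_{e,1}+\lambda_{e,2}+\lambda_{e,3}=c(v)-c(u)\qquad\text{and}\qquad\lambda_{e,3}\equiv z\pmod 2.
\]
This is a subgroup, and generators for it can be found in polynomial time by linear algebra. By Theorem~\ref{t:frame} and Lemma~\ref{l:iff}, it suffices to show that $W+t=W$ as sets if and only if the graph is $\Z_4$-colourable.

The equality holds if and only if, for every $\eps\in\{0,1\}^{3|E|}$, there is $\delta\in\{0,1\}^{3|E|}$ with $(\delta-\eps,1)\in\Lambda$. The congruences say that $\delta_{e,3}=1-\eps_{e,3}$. The equations then become
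\[
c(v)-c(u)=\varphi_\eps(e)+(1+\delta_{e,1}+\delta_{e,2}),\qquad\text{where }\varphi_\eps(e)=-\eps_{e,1}-\eps_{e,2}-2\eps_{e,3}.
\]
The possible values of the bracket are $1$, $2$ and $3$. So a suitable $\delta$ exists if and only if some $c$ satisfies $c(v)-c(u)\ne\varphi_\eps(e)$ for all edges. Every map $E\to\Z_4$ is of the form $\varphi_\eps$, which proves (i).

(ii) Given a graph $(V,E)$, use one ring for each edge. Consider the homomorphism $\Z_4^E\times\Z_2\to\Z_4^V\times\Z_2$ that sends $(0,1)$ to $(0,1)$ and sends the basis vector of $e=(u,v)$ to $a_e=(\mathbf 1_v-\mathbf 1_u,1)$. Let $\Lambda$ be its kernel, and identify the quotient with the image. In the complex group algebra of $\Z_4^V\times\Z_2$, written multiplicatively, the multiset $W$ is $\prod_e(1+a_e)$. So $W+t=W$ as multisets if and only if
\[
(1-t)\prod_{e\in E}(1+a_e)=0.
\]
This holds if and only if every homomorphism from the group to $\mathbb C^\times$ sends the left side to zero. Those with $t\mapsto1$ always do. Those with $t\mapsto-1$ are indexed by the maps $c\colon V\to\Z_4$, and give
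\[
2\prod_{(u,v)\in E}\big(1-\mathrm i^{\,c(v)-c(u)}\big),
\]
which is essentially the graph polynomial of \cite{AT} evaluated at fourth roots of unity. It is non-zero exactly when $c$ is a proper colouring. By Theorem~\ref{t:frame} and Lemma~\ref{l:iff}, we obtain in polynomial time two networks such that $\M(N)=\M(N')$ if and only if the graph has no proper $4$-colouring. Since $4$-colourability is NP-complete, (ii) follows.
\end{proof}

By contrast, for reticulation-visible networks, Theorem~\ref{t:visible} reduces the comparison of $\vec S(N)$ and $\vec S(N')$ to isomorphism of graphs of bounded degree, which is decidable in polynomial time \cite{Luks}.

\section{Discussion}\label{s:disc}

Between the reticulation-visible and the stack-free networks, rooted embedded spanning trees cease to determine the network, and comparing them changes from a polynomial-time problem to a $\Pi_2^P$-complete one. Theorem~\ref{t:family} also shows that linked sites carry information absent from the whole multiset of spanning trees. An identifiability proof for stack-free networks therefore cannot pass through that multiset alone.

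Several questions remain. We do not know whether Theorem~\ref{t:visible} holds for unrooted trees when there is no outgroup, or whether $33$ is near the least number of reticulations in a pair as in Theorem~\ref{t:five}. For equality of multisets we have proved hardness but not completeness for any class. Finally, Theorem~\ref{t:hard} concerns the spanning tree condition, and leaves open the complexity of deciding whether two networks are distinguished under $RM(\mu,p)$.

\end{document}
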